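# Convergence of adaptive Metropolis scaling by expected squared jumped distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pasarica and Gelman tune the Gaussian random walk Metropolis algorithm by repeatedly maximizing a multiple importance sampling estimate of the expected squared jumped distance. Their convergence theorem concerns a single fixed kernel. We prove convergence when adaptation never stops, with the scale in a compact interval and the eigenvalues of the covariance matrix bounded below. The estimate converges uniformly on compact sets, the scales approach the optimal set, and averages of bounded functions are strongly consistent. If the optimal scale is unique, the adaptive chain is ergodic. Any one of three conditions on the updates suffices: a diverging mean batch length; sufficiently long batches and a unique nondegenerate optimum; or arbitrary batches and an optimizer that ignores gains below $n^{-1/2}$ at iteration $n$. With prescribed batch lengths, we assume strongly super-exponential tails and regular contours. If each batch is continued until the chain lies in a suitable fixed set, any density with a finite fourth moment is allowed, and finite variance is enough when only the scale adapts. For general update rules, consistency of the estimate can fail under any weaker moment condition than finite variance.

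**Key Words.** Adaptive Markov chain Monte Carlo; ergodicity; expected squared jumped distance; multiple importance sampling; uniform convergence

## 1 Introduction

### 1.1 Tuning by jumped distance: background and difficulties

Pasarica and Gelman (2004) run the Metropolis algorithm in batches. After each batch they pool all proposals made so far, estimate the expected squared jumped distance (ESJD) as a function of the scale, and move to the maximizer. The shape of the proposal is set to the sample covariance.

Their theory covers one run with a fixed kernel. Propositions 2 and 3 of that paper show that the mean estimator converges uniformly on compact sets, and a theorem of Geyer (1994) then gives convergence of its maximizer. For the ratio estimator, which they prefer in practice, Proposition 1 assumes concavity. They leave open the ergodicity of the chain in which scale and covariance both adapt.

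The iterated procedure raises three difficulties. The weight of each proposal depends on scales chosen later, so the estimator is not a martingale average. The weights are unbounded at scales larger than those tried. Finally, a maximizer can jump when its objective barely changes, so the diminishing adaptation of Roberts and Rosenthal (2007) is not built in.

The first difficulty is familiar from adaptive multiple importance sampling (Cornuet et al. (2012)), where Marin, Pudlo, and Sedki (2012) obtain consistency by changing the learning step. For adaptive chains, the closest results we know are those of Saksman and Vihola (2010) on covariance adaptation and Vihola (2011) on combining it with a Robbins-Monro rule for the acceptance rate. Neither treats an estimated objective function. General theorems typically assume drift conditions (Andrieu and Moulines (2006), Atchadé and Fort (2010), Chimisov, Łatuszyński, and Roberts (2018)), uniform ergodicity (Laitinen and Vihola (2024)), or boundedness in probability (Chotard (2026)).

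### 1.2 Our approach based on occupation measures

For Gaussian kernels, we extend the fixed-kernel theorem to the adaptive estimators and remove the concavity assumption (Theorem 1). We then prove convergence and ergodicity of the full procedure under the conditions listed in the abstract (Theorem 2). The argument has three parts.

1. For any target and update rule, the estimators track a continuous functional of the occupation measure of states and parameters.
2. If the parameters change slowly on average, every limit of this measure makes the state independent of the parameters and distributed as the target.
3. The occupation measures are tight, either by a drift inequality or by a bound on excursions that needs only moments.

Limits of occupation measures are a standard tool in stochastic approximation (Kushner and Yin (2003)). Restricting adaptation to a fixed set is also an existing idea; see Craiu et al. (2015), Chimisov et al. (2018), Pompe, Holmes, and Łatuszyński (2020), and the regenerative method of Gilks, Roberts, and Sahu (1998). Our use of it requires no drift condition, bounded jumps, or detection of regenerations.

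Section 2 states the theorems and Section 3 the propositions behind them. Section 4 treats normal targets and gives two counterexamples, and Section 5 lists what remains open. The main proofs are in the Appendix.

## 2 The adaptive procedure and its convergence

### 2.1 Notation

Let $\pi$ be a probability density on $\mathbf R^d$ and write $\pi(f)=\int f\pi\,dx$. The state space is $\{\pi>0\}$, and $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$. Let $J_C$ be the $N(0,C)$ density and $P_C$ the Metropolis kernel with increments drawn from $J_C$.

Fix $\Gamma=[\gamma_-,\gamma_+]\subset(0,\infty)$ and $\epsilon>0$. The parameter $\xi=(\gamma,\Sigma)$ consists of a scale and a shape, and ranges over $\Xi=\Gamma\times\{\Sigma\succeq\epsilon I\}$. The proposal covariance is $C=\gamma^2\Sigma$, so $C\succeq cI$ with $c=\epsilon\gamma_-^2$. With $\|z\|^2_{\Sigma^{-1}}=z^T\Sigma^{-1}z$, the ESJD is

$$h(\gamma;\Sigma)=\iint\|y-x\|^2_{\Sigma^{-1}}\,\alpha(x,y)J_{\gamma^2\Sigma}(y-x)\pi(x)\,dy\,dx,\qquad\gamma>0.$$

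### 2.2 Iterative estimation and optimization

Start from any $\theta_0$ and $\xi_1$, and put $N_0=0$. Batch $k$ consists of the iterations $N_{k-1}\le t<N_k$. It uses a parameter $\xi_k=(\gamma_k,\Sigma_k)\in\Xi$ chosen measurably from the history up to time $N_{k-1}$. We call any such choice a *rule*.

Write $\xi(t)=(\gamma(t),\Sigma(t))$ for the parameter in force at iteration $t$, $\theta_t^*$ for the proposal, and $\mathcal F_t$ for the history just before $\theta_t^*$ is drawn. Put

$$S_t=\|\theta_t^*-\theta_t\|^2_{\Sigma(t)^{-1}},\qquad A_t=\alpha(\theta_t,\theta_t^*).$$

Given $\mathcal F_t$, the variable $S_t$ has density $q_{\gamma(t)}$, where $q_\gamma(s)\propto\gamma^{-d}s^{d/2-1}e^{-s/(2\gamma^2)}$. With $Q_n=\sum_{t<n}q_{\gamma(t)}$, define

$$h_n(\gamma)=\sum_{t<n}S_tA_t\frac{q_\gamma(S_t)}{Q_n(S_t)},\qquad z_n(\gamma)=\sum_{t<n}\frac{q_\gamma(S_t)}{Q_n(S_t)},\qquad\hat h_n=\frac{h_n}{z_n}.\tag{1}$$

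Here $h_n$ is the mean estimator, and $\hat h_n$ is the ratio estimator in equations (11) and (12) of Pasarica and Gelman (2004).

Their rule, which we call the *ESJD rule*, takes $\gamma_{k+1}$ to be a maximizer of $\hat h_{N_k}$ over $\Gamma$. Our results also hold if $h_{N_k}$ is used throughout instead. The shape is handled in one of two ways.

- *Fixed shape:* $\Sigma_k=\Sigma_*$ for all $k$, for a given $\Sigma_*\succeq\epsilon I$.
- *Adaptive shape:* $\Sigma_{k+1}$ is the covariance of the empirical distribution of $\theta_0,\dots,\theta_{N_k-1}$, with eigenvalues below $\epsilon$ raised to $\epsilon$. In this case $\Sigma_*$ denotes the covariance of $\pi$ with the same adjustment.

No upper bound is imposed on $\Sigma_k$. We write $h_*=h(\cdot\,;\Sigma_*)$.

### 2.3 Choices of target and batch lengths

Let $L_1,L_2,\dots$ be prescribed positive integers. We consider two settings.

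**Setting A.** The batches have lengths $N_k-N_{k-1}=L_k$. The target satisfies the conditions of Saksman and Vihola (2010): it is positive, bounded and differentiable, and for some $\rho>1$,

$$\lim_{|x|\to\infty}\frac{x\cdot\nabla\log\pi(x)}{|x|^\rho}=-\infty,\qquad\limsup_{|x|\to\infty}\frac{x\cdot\nabla\pi(x)}{|x|\,|\nabla\pi(x)|}<0.$$

**Setting B.** The target is any density with $\pi(|x|^2)<\infty$, and

$$N_k=\min\{t\ge N_{k-1}+L_k:\theta_t\in K\}.$$

To specify $K$, let $D_r=\{x:|x|\le r,\ 1/r\le\pi(x)\le r\}$. We require a Borel set with $\pi(K)>0$ such that, for some $R\ge1$ and $\eta>0$,

$$K\subset D_R,\qquad\operatorname{Leb}\{u:x+u\in D_R,\ x-u\in D_R\}\ge\eta\quad\text{for all }x\in K.\tag{2}$$

Every density has such sets with $\pi(K)$ arbitrarily close to 1, because the measure in (2) is positive at each Lebesgue density point of $D_R$. If $\pi$ is continuous, any compact subset of $\{\pi>0\}$ with positive volume will do. Each $N_k$ is almost surely finite, since an irreducible Metropolis chain is Harris recurrent (Tierney (1994)).

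### 2.4 Convergence properties

**Theorem 1.** In Setting A or B, consider any rule. Almost surely on the event that $\Sigma_k$ converges to a limit $\Sigma_\infty$ and

$$\frac1n\sum_{k:N_k\le n}|\gamma_{k+1}-\gamma_k|\to0,\tag{3}$$

both $h_n$ and $\hat h_n$ converge to $h(\cdot\,;\Sigma_\infty)$ uniformly on compact subsets of $(0,\infty)$.

*Proof.* See Section 3.

Condition (3) is a version of the waning adaptation of Laitinen and Vihola (2024). The scales need not converge, and the conclusion includes scales that the algorithm never tries.

**Theorem 2.** Use the ESJD rule in Setting A or B. For adaptive shape in Setting B, assume $\pi(|x|^4)<\infty$. Suppose that one of the following holds.

(a) $(L_1+\dots+L_k)/k\to\infty$.

(b) The function $h_*$ has a unique maximizer $\gamma_*$ on $\Gamma$, $h_*''(\gamma_*)<0$, and $L_k\ge L_0$ for all large $k$. Here $L_0$ is a finite constant depending only on $\pi,\Gamma,\epsilon,\Sigma_*$ and, in Setting B, $K$.

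(c) The $L_k$ are arbitrary, and the rule keeps $\gamma_{k+1}=\gamma_k$ unless moving to the maximizer raises the current estimate by more than $N_k^{-1/2}$.

Then:

(i) Almost surely $\Sigma_k\to\Sigma_*$, both estimators converge to $h_*$ uniformly on compact subsets of $(0,\infty)$, and $\operatorname{dist}(\gamma_k,\arg\max_\Gamma h_*)\to0$.

(ii) For every bounded Borel $f$, $n^{-1}\sum_{t<n}f(\theta_t)\to\pi(f)$ almost surely.

(iii) If $h_*$ has a unique maximizer on $\Gamma$, the law of $\theta_n$ converges to $\pi$ in total variation.

*Proof.* See Appendix.

### 2.5 Practical issues

**Remark 1.** For a constant rule the batch endpoints are irrelevant. Theorem 1 in Setting B therefore contains Proposition 3 of Pasarica and Gelman (2004), which already needs finite variance to define its norm.

**Remark 2.** Cases (a) and (b) in Setting A concern the original procedure, with its search interval and eigenvalue floor. Case (c) permits any batch length, including the 50 used in the original experiments. Its vanishing tolerance is of the kind allowed in Geyer's theorem.

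## 3 Analysis with Gaussian kernel

Since $\pi$ may be discontinuous, we record its value as part of the state. Fix a Borel function $f_0$ with $|f_0|\le1$, and put

$$\tilde x=(x,\pi(x),f_0(x))\in E=\mathbf R^d\times(0,\infty)\times[-1,1].$$

Let $\tilde\pi$ be the image of $\pi$ under this map. From $(x,u,v)\in E$, the kernel $\tilde P_\xi$ proposes $y\sim N(x,\gamma^2\Sigma)$ and moves to $\tilde y$ with probability $\min\{1,\pi(y)/u\}$. The occupation measure on $E\times\Xi$ is

$$\mu_n=\frac1n\sum_{t<n}\delta_{(\tilde\theta_t,\,\xi(t))}.$$

For any probability measure $\mu$ on $E\times\Xi$, draw $(x,u,v,\xi)$ from $\mu$ and then a proposal $y$. Put $S=\|y-x\|^2_{\Sigma^{-1}}$ and $A=\min\{1,\pi(y)/u\}$. Let $q^\mu=\int q_\gamma\,d\mu$ be the density of $S$, and define

$$h^\mu(\gamma)=\int_0^\infty s\,\mathbf E_\mu(A\mid S=s)\,q_\gamma(s)\,ds.$$

Measures carry the weak topology, and $C_0$ denotes continuous functions vanishing at infinity.

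**Proposition 1.** Consider any target, any rule, and any compact interval $\Gamma'\subset(0,\infty)$. Almost surely, $h_n-h^{\mu_n}\to0$, $z_n\to1$ and $\hat h_n-h^{\mu_n}\to0$ uniformly on $\Gamma'$. The map $\mu\mapsto h^\mu$ is continuous into $C^2(\Gamma')$.

*Proof.* See Appendix.

**Proposition 2.** Almost surely, every weak limit point $\mu$ of $(\mu_n)$ satisfies

$$\left|\int g(\xi)(\tilde P_\xi\phi-\phi)\,d\mu\right|\le\|\phi\|_\infty\limsup_n\frac1n\sum_{k:N_k\le n}|g(\xi_{k+1})-g(\xi_k)|\tag{4}$$

for all $\phi\in C_0(E)$ and $g\in C_0(\Xi)$. Any $\mu$ for which all the left sides vanish is a product $\tilde\pi\otimes\nu$. If in addition $\nu$ is concentrated on one shape $\Sigma'$, then $h^\mu=h(\cdot\,;\Sigma')$.

*Proof.* See Appendix.

The next bound replaces a drift condition in Setting B. For a chain with fixed kernel $P_C$, let $\tau=\min\{t\ge1:\theta_t\in K\}$ and $Y(f)=\sum_{0<t<\tau}f(\theta_t)$.

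**Proposition 3.** Let $K$ be as in Setting B. There is a constant $M_0$ such that, for all Borel $f\ge0$, $x\in K$ and $C\succeq cI$,

$$\mathbf E_{x,C}Y(f)\le M_0\,\pi(f).\tag{5}$$

For each $c'\ge c$ there is a constant $M_1$ such that, for all Borel $f\ge0$,

$$\sum_{j\ge1}\ \sup_{x\in K,\ cI\preceq C\preceq c'I}\mathbf P_{x,C}(Y(f)>j)\le M_1\int f(y)(1+|y|^2)\pi(y)\,dy.\tag{6}$$

*Proof.* See Appendix.

The supremum in (6) is inside the sum. This gives a strong law even when each excursion uses a different kernel.

**Proposition 4.** In Setting A or B, for any rule, $(\mu_n)$ is almost surely tight on the event $\sup_k\|\Sigma_k\|<\infty$.

Suppose further that the shape and target are as in Theorem 2. Let $w=1$ for fixed shape and $w=1+|x|^2$ for adaptive shape. Then $\sup_k\|\Sigma_k\|<\infty$ almost surely. There are constants $r_0$ and $\beta_r\to0$, not depending on $(L_k)$ or the choice of scales, such that

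$$\limsup_n\frac1n\sum_{t<n}w(\theta_t)\mathbf 1\{\theta_t\notin D_r\}\le\beta_r\quad\text{a.s., for all integers }r\ge r_0.\tag{7}$$

Moreover,

$$\lim_{r\to\infty}\limsup_n\mathbf P(\theta_n\notin D_r)=0.\tag{8}$$

*Proof.* See Appendix.

*Proof of Theorem 1.* On the stated event, $(\mu_n)$ is tight by Proposition 4. Since $\Sigma_{k+1}-\Sigma_k\to0$ and $g$ is bounded and uniformly continuous, (3) makes the right side of (4) zero. Every limit point $\mu$ is concentrated on the shape $\Sigma_\infty$, so $h^\mu=h(\cdot\,;\Sigma_\infty)$ by Proposition 2. Proposition 1 completes the proof. ∎

## 4 Examples

### 4.1 Normal target distribution

A nondegenerate normal target belongs to Setting A. Suppose that $\Sigma_*$ is its covariance. Then

$$h_*(\gamma)=\int H(s)q_\gamma(s)\,ds,\qquad H(s)=2s\,\Phi(-\sqrt s/2),$$

where $\Phi$ is the standard normal distribution function (see Sherlock and Roberts (2009)). The function $\log H$ is strictly concave in $\log s$, and $H'$ changes sign once, from positive to negative, at some $s_0$. We have $h_*'(\gamma)=2\gamma^{-1}\int sH'(s)q_\gamma(s)\,ds$, so at any critical point

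$$h_*''(\gamma)=2\gamma^{-4}\int s(s-s_0)H'(s)q_\gamma(s)\,ds<0.$$

Since $h_*$ vanishes at $0$ and $\infty$, it has a unique, nondegenerate maximum. If $\Gamma$ contains this point, Theorem 2(b) applies for every sufficiently large constant batch length.

### 4.2 A target with almost finite variance

Let $\psi\ge0$ be nondecreasing with $\psi(r)=o(r^2)$. We show that Theorem 1 fails if finite variance in Setting B is replaced by $\pi(\psi(|x|))<\infty$.

Take $d=1$. Choose $\ell_1$ large and $\ell_{j+1}\ge3\ell_j$, with $\ell_{j+1}/\ell_j\to\infty$ and $\sum_j\psi(2\ell_j)/\ell_j^2<\infty$. Let $\pi$ be uniform on the union of $I_0=[-1,1]$ and the intervals $I_j=[\ell_j,\ell_j+\ell_j^{-2}]$. Set $K=[-\frac12,\frac12]$, $\theta_0=0$, $\Sigma_k=1$, $\Gamma=[1,2]$ and $L_k=2^k$. Then (3) holds for any scales. Below, $\kappa$ denotes positive constants independent of $j$ and $k$.

*Choice of scales.* The probability of moving from $y\in I_j$ to $U_j=I_0\cup\dots\cup I_{j-1}$ is $\exp\{-(1+o(1))\ell_j^2/(2\gamma^2)\}$, and it varies over $y\in I_j$ by a factor $1+o(1)$. For large $j$ and each $k$ in the window

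$$\ell_j^2/7\le\log L_k\le\ell_j^2/3,$$

continuity gives a scale $\gamma_k\in[1,2]$ making this probability $(1+o(1))/L_k$. Moves to later intervals have probability $o(1/L_k)$. The windows are disjoint, and window $j$ contains at least $\kappa\ell_j^2$ indices. For other $k$ put $\gamma_k=1$.

*Long visits to $I_j$.* Fix $k$ in window $j$, and write $L=L_k$ and $P$ for the kernel. On $I_0$ we have $P(x,dy)\ge\kappa\mathbf 1_{I_0}(y)\,dy$. Reversibility gives $\pi(\mathbf 1_{I_0}P^{2t}\mathbf 1_{I_0})\ge\pi(I_0)^2$. Together these yield $P^t(x,I_0)\ge\kappa$ for all $t$ and all $x\in I_0$.

From $I_j$, the chain enters $U_j$ within $L/3$ steps with probability at least $\kappa$. From $U_j$, each step lands in $I_0$ with probability $e^{-o(\ell_j^2)}$ and leaves $U_j$ with probability at most $e^{-\ell_j^2/9}$. Thus $I_0$ is reached within another $L/3$ steps with probability tending to 1. It follows that $P^{L-1}(y,I_0)\ge\kappa$ on $I_j$. By reversibility, for $x\in K$,

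$$P^L(x,I_j)\ge\kappa\int_{I_0}P^{L-1}(x',I_j)\,dx'=\kappa\int_{I_j}P^{L-1}(y,I_0)\,dy\ge\kappa\ell_j^{-2}.$$

Fix an integer $B$. For large $j$, given the earlier batches, the chain is in $I_j$ after $L$ steps and stays there for $BL$ more with probability at least $\kappa e^{-2B}\ell_j^{-2}$. These bounds have infinite sum over $k$. By the conditional Borel-Cantelli lemma, $N_k\ge B2^k$ infinitely often.

Every step from $I_0$ lands in $K$ with probability at least $\kappa$. Hence, almost surely, batch $k$ spends at most $2^{k+1}$ iterations in $I_0$ for all large $k$. As $B$ is arbitrary, the fraction $F_n$ of the first $n$ iterations spent in $I_0$ satisfies $\liminf_kF_{N_k}=0$.

*Failure of the estimators.* We have $q_1/Q_n\le2/n$ and $S_t\le4Z_t^2$, where the $Z_t$ are independent standard normal variables. Separating jumps within $I_0$, within other intervals, and between intervals gives

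$$h_n(1)\le8F_n+2\ell_1^{-4}+\frac8n\sum_{t<n}Z_t^2\mathbf 1\{2|Z_t|\ge\ell_1-1\}.$$

Jumps within $I_0$ bound $h(1;1)$ below by a positive constant independent of $\ell_1$. So for large $\ell_1$, $\liminf_kh_{N_k}(1)<h(1;1)$ almost surely. Since $z_n(1)\to1$, the ratio estimator fails as well.

### 4.3 A staircase target

For general rules, the wait for $K$ cannot be dropped from Setting B, even if all moments are finite. The construction is in the spirit of the staircase example of Łatuszyński, Roberts, and Rosenthal (2013).

In $\mathbf R^2$, let $e_i=(1,0)$ for odd $i$ and $e_i=(0,1)$ for even $i$. Put $x_1=0$ and $x_{i+1}=x_i+ie_i$, and let $\pi$ be uniform on the union of the discs $O_i$ with centers $x_i$ and radii $e^{-i}$. Let batch $k$ have length exactly $k$ and scale 1. If it starts in $O_i$, give it the shape $I+i^{-1/2}e_ie_i^T$. For large $i$, this kernel has the following one-step probabilities:

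- from $O_i$ to $O_{i+1}$, $\exp\{-i^2/2+i^{3/2}/2+O(i)\}$;
- from $O_i$ to any of the remaining discs, at most $\exp\{-i^2/2+O(i)\}$, since this needs a displacement of at least $i-2$ perpendicular to $e_i$;
- out of $O_{i+1}$, at most $e^{-i^2/3}$.

Put $n_i=\exp(i^2/2-i^{3/2}/4)$, and suppose that a batch starts in $O_i$ by time $n_i$. Except with probability at most $\exp\{-i^{3/2}/4+O(i)\}$, the chain first leaves $O_i$ within $n_i$ more steps, enters $O_{i+1}$, and stays there for the remaining $O(\sqrt{n_i})$ steps of that batch. A batch then starts in $O_{i+1}$ by time $3n_i\le n_{i+1}$.

The failure probabilities are summable. Starting in a sufficiently distant disc, we therefore have $|\theta_t|\to\infty$ and $\Sigma_k\to I$ with positive probability. On that event, for each $\delta>0$, eventually $A_t=0$ whenever $\delta\le S_t\le1/\delta$. The $S_t$ are independent $\chi^2_2$ variables, so $h_n(1)=\hat h_n(1)\to0$, whereas $h(1;I)>0$.

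## 5 Discussion

Theorem 2 answers the ergodicity question of Pasarica and Gelman (2004) for Gaussian kernels, under the stated conditions and with a unique optimal scale. In Setting B the target may be multimodal, discontinuous, unbounded or polynomially tailed.

Several questions remain. The constant $L_0$ comes from compactness and is not explicit, and we have not proved convergence for exact maximization with an arbitrary constant batch length. The counterexamples use specially designed rules, so they establish the limits of Theorem 1 and do not show that the ESJD rule itself fails. We also do not know whether the fourth moment is needed for adaptive shape. Convergence rates, and the non-Gaussian families allowed in the original fixed-kernel Proposition 2, are not treated here.

## References

Andrieu, C., and Moulines, É. (2006). On the ergodicity properties of some adaptive MCMC algorithms. *Annals of Applied Probability* **16**, 1462-1505.

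Atchadé, Y., and Fort, G. (2010). Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli* **16**, 116-154.

Chimisov, C., Łatuszyński, K., and Roberts, G. O. (2018). Air Markov chain Monte Carlo. arXiv:1801.09309.

Chotard, A. (2026). Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568.

Cornuet, J.-M., Marin, J.-M., Mira, A., and Robert, C. P. (2012). Adaptive multiple importance sampling. *Scandinavian Journal of Statistics* **39**, 798-812.

Craiu, R. V., Gray, L., Łatuszyński, K., Madras, N., Roberts, G. O., and Rosenthal, J. S. (2015). Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Annals of Applied Probability* **25**, 3592-3623.

Geyer, C. J. (1994). On the convergence of Monte Carlo maximum likelihood calculations. *Journal of the Royal Statistical Society B* **56**, 261-274.

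Gilks, W. R., Roberts, G. O., and Sahu, S. K. (1998). Adaptive Markov chain Monte Carlo through regeneration. *Journal of the American Statistical Association* **93**, 1045-1054.

Kushner, H. J., and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, second edition. New York: Springer.

Laitinen, P., and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

Łatuszyński, K., Roberts, G. O., and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Annals of Applied Probability* **23**, 66-98.

Marin, J.-M., Pudlo, P., and Sedki, M. (2012). Consistency of the adaptive multiple importance sampling. arXiv:1211.2548.

Meyn, S. P., and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. London: Springer.

Pasarica, C., and Gelman, A. (2004). Adaptively scaling the Metropolis algorithm using expected squared jumped distance. Manuscript of May 19, whose numbering we follow. Published in *Statistica Sinica* **20** (2010), 343-364.

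Pompe, E., Holmes, C., and Łatuszyński, K. (2020). A framework for adaptive MCMC targeting multimodal distributions. *Annals of Statistics* **48**, 2930-2952.

Roberts, G. O., and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability* **44**, 458-475.

Saksman, E., and Vihola, M. (2010). On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Annals of Applied Probability* **20**, 2178-2203.

Sherlock, C., and Roberts, G. O. (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* **15**, 774-798.

Tierney, L. (1994). Markov chains for exploring posterior distributions (with discussion). *Annals of Statistics* **22**, 1701-1762.

Vihola, M. (2011). On the stability and ergodicity of adaptive scaling Metropolis algorithms. *Stochastic Processes and their Applications* **121**, 2839-2860.

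## Appendix

The letter $M$ denotes finite constants that may change from line to line. We repeatedly use the martingale strong law: martingale differences $\Delta_t$ satisfy $\sum_{t\le n}\Delta_t=o(n)$ almost surely on the event $\sum_tt^{-2}\mathbf E(\Delta_t^2\mid\text{past})<\infty$.

### Proof of Proposition 1

*Large jumps.* Fix an integer $l\ge1$, and put

$$p_t=\mathbf P(l\le S_t<l+1\mid\mathcal F_t),\qquad\Lambda_n=\sum_{t<n}p_t,\qquad H_n=\#\{t<n:l\le S_t<l+1\}.$$

Since $1+(e-1)p_t\le e^{2p_t}$, the process $\exp(H_n-2\Lambda_n)$ is a supermartingale. Hence

$$\mathbf P(H_n>2\Lambda_n+l\text{ for some }n)\le e^{-l}.$$

Since $\Lambda_{t+1}$ is $\mathcal F_t$-measurable,

$$\mathbf P(H_n\ge1\text{ and }\Lambda_n\le l^{-2}\text{ for some }n)\le\mathbf E\sum_tp_t\mathbf 1\{\Lambda_{t+1}\le l^{-2}\}\le l^{-2}.$$

By Borel-Cantelli, almost surely $H_n\le(2+l^3)\Lambda_n$ for all large $l$ and all $n$.

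The functions $\log q_\gamma$, $\gamma\in\Gamma$, are uniformly Lipschitz on $[1,\infty)$, so $Q_n\ge\Lambda_n/M$ on $[l,l+1)$. For all large integers $r$, therefore,

$$\sup_n\sup_{\gamma\in\Gamma'}\sum_{t<n}(1+S_t)\frac{q_\gamma(S_t)}{Q_n(S_t)}\mathbf 1\{S_t\ge r\}\le M\sum_{l\ge r}l^4\sup_{\gamma\in\Gamma',\ l\le s\le l+1}q_\gamma(s).\tag{9}$$

The right side tends to zero as $r\to\infty$.

*Bounded jumps.* For $\phi\in C_0[0,\infty)$, the martingale strong law gives

$$\frac1n\sum_{t<n}\phi(S_t)A_t-\mathbf E_{\mu_n}[\phi(S)A]\to0.\tag{10}$$

The left side is a linear functional of $\phi$ with norm at most 2. By separability, almost surely (10) holds uniformly on every compact subset of $C_0[0,\infty)$.

Let $\chi_r$ be continuous, with $\mathbf 1_{[0,r]}\le\chi_r\le\mathbf 1_{[0,r+1]}$, and put

$$\phi_{\gamma,\mu}(s)=s\chi_r(s)q_\gamma(s)/q^\mu(s).$$

The factor $s^{d/2-1}$ cancels in this ratio. These functions are therefore uniformly bounded and uniformly Lipschitz over all $\gamma\in\Gamma'$ and all $\mu$, and so form a relatively compact family. We may thus substitute the random function $\phi_{\gamma,\mu_n}$ in (10), uniformly in $\gamma$.

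Since $Q_n=nq^{\mu_n}$, the first term of (10) then differs from $h_n(\gamma)$ by at most the bound (9). For the second term, every $\mu$ satisfies

$$0\le h^\mu(\gamma)-\mathbf E_\mu[\phi_{\gamma,\mu}(S)A]\le\int_r^\infty sq_\gamma(s)\,ds.\tag{11}$$

Letting $n\to\infty$ and then $r\to\infty$ proves the claim for $h_n$. The same argument without the factors $s$ and $A$ gives $z_n\to\int q_\gamma=1$. The claim for $\hat h_n$ follows because $0\le h^\mu(\gamma)\le d\gamma^2$.

*Continuity.* For bounded continuous $\phi$, the function

$$\int\phi(\|y-x\|^2_{\Sigma^{-1}})\min\{1,\pi(y)/u\}J_{\gamma^2\Sigma}(y-x)\,dy$$

is bounded and continuous in $(x,u,\xi)$, by dominated convergence. Also $\mu\mapsto\phi_{\gamma,\mu}$ is continuous in the supremum norm. With (11), this shows that $\mu\mapsto h^\mu(\gamma)$ is continuous for each $\gamma$. As $0\le A\le1$, the first three derivatives of $h^\mu$ are bounded on $\Gamma'$ uniformly in $\mu$. The Arzelà-Ascoli theorem upgrades the continuity to $C^2(\Gamma')$. ∎

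### Proof of Proposition 2

The martingale strong law and separability give, almost surely for all $g$ and $\phi$,

$$\sum_{t<n}g(\xi(t))\big[\phi(\tilde\theta_{t+1})-\tilde P_{\xi(t)}\phi(\tilde\theta_t)\big]=o(n).$$

Summation by parts gives

$$\Big|\sum_{t<n}g(\xi(t))[\phi(\tilde\theta_{t+1})-\phi(\tilde\theta_t)]\Big|\le\|\phi\|_\infty\Big(2\|g\|_\infty+\sum_{k:N_k\le n}|g(\xi_{k+1})-g(\xi_k)|\Big).$$

By dominated convergence, $\tilde P_\xi\phi$ is jointly continuous in the state and $\xi$. Dividing by $n$ and passing to the limit proves (4).

Suppose that all the left sides vanish, and disintegrate $\mu$ as $\nu(d\xi)\mu_\xi$. Using a countable dense set of $\phi$, we get $\mu_\xi\tilde P_\xi=\mu_\xi$ for $\nu$-almost every $\xi$. The kernel $\tilde P_\xi$ preserves $\tilde\pi$, and from any state it reaches each set of positive $\tilde\pi$-measure in one step with positive probability. An irreducible kernel has at most one invariant probability (Meyn and Tweedie (1993), Chapter 10), so $\mu_\xi=\tilde\pi$.

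Finally, let $\mu=\tilde\pi\otimes\nu$ have constant shape $\Sigma'$. Given $S=s$, we have $x\sim\pi$ and $y=x+\sqrt s\,\Sigma'^{1/2}e$, where $e$ is an independent uniform unit vector. So $\mathbf E_\mu(A\mid S=s)$ does not depend on the distribution of the scale. Taking that distribution to be a point mass at $\gamma$ shows that $h^\mu(\gamma)=h(\gamma;\Sigma')$. ∎

### Proof of Proposition 3

Write $J=J_C$, $D=D_R$ and $\pi_1=\max\{1,\pi\}$. With respect to $\pi$, accepted moves have the symmetric density

$$k(x,y)=\frac{J(y-x)}{\max\{\pi(x),\pi(y)\}}.$$

For $y\notin K$, let $Gf(y)=\mathbf E_y\sum_{0\le t<\tau}f(\theta_t)$. By reversibility, $\pi(dy)G(y,dz)$ is symmetric on $K^c\times K^c$. Hence, for $x\in K$,

$$\mathbf E_xY(f)=\int_{K^c}k(x,\cdot)\,Gf\,d\pi=\int_{K^c}f\,G[k(x,\cdot)]\,d\pi.\tag{12}$$

*The mean.* Let $b(y)$ be the probability of an accepted move from $y$ into $D$. Any $u$ in (2) has $|u|\le R$, and so

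$$J(y-x+u)+J(y-x-u)\ge2e^{-R^2/(2c)}J(y-x).$$

We also have $\alpha(y,z)\ge1/(R\pi_1(y))$ for $z\in D$, and $k(x,y)\le RJ(y-x)/\pi_1(y)$. Integrating over the symmetric set in (2) gives

$$b(y)\ge\eta R^{-2}e^{-R^2/(2c)}k(x,y).\tag{13}$$

From $z\in D$, the total acceptance probability is at most $RJ(0)$. The probability of an accepted move into $K$ is at least $J(0)e^{-2R^2/c}\pi(K)/R$. The next accepted move therefore enters $K$ with probability at least $p=e^{-2R^2/c}\pi(K)/R^2$, whatever $C$ is. Since $Gb$ is the expected number of accepted moves into $D$ up to time $\tau$, we get $Gb\le1+1/p$. Together with (12) and (13), this proves (5).

*Two further bounds.* Now assume $C\preceq c'I$. Using $|z-y|^2\le2R^2+2|y|^2$ for $z\in K$, we find $\kappa\in(0,1]$ such that

$$P_C(y,K)\ge v(y):=\kappa e^{-|y|^2/c}/\pi_1(y).$$

In particular $Gv(y)\le\mathbf P_y(\tau<\infty)=1$. Let $g\ge0$ vanish on $K$. The symmetry of $G$ and the inequality

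$$2g(y)g(z)\le g(y)^2\frac{v(z)}{v(y)}+g(z)^2\frac{v(y)}{v(z)}$$

give $\pi(g\,Gg)\le\pi(g^2/v)$. Expanding the square, and using the Markov property and (5),

$$\mathbf E_xY(g)^2\le2\mathbf E_xY(g\,Gg)\le2M_0\,\pi(g^2/v).\tag{14}$$

The acceptance probability at $y$ is at most $\min\{1,J(0)/\pi(y)\}\le M/\pi_1(y)$. An excursion that visits a set $F\subset K^c$ must make an accepted move from $F$. By (5),

$$\mathbf P_x(\text{the chain visits }F\text{ before }\tau)\le M\pi(\mathbf 1_F/\pi_1).\tag{15}$$

*The tails.* For $j\ge1$, partition $K^c$ into

$$F_1=\{f\le jv\},\qquad F_2=\{jv<f\le j/\pi_1\},\qquad F_3=\{f\pi_1>j\}.$$

If $Y(f)>j$, then $Y(f\mathbf 1_{F_1})>j/2$, or $Y(f\mathbf 1_{F_2})>j/2$, or $F_3$ is visited. Markov's inequality with (14) and (5), together with (15), gives

$$\mathbf P_x(Y(f)>j)\le M\int\left(\frac{f^2}{j^2v}\mathbf 1_{F_1}+\frac fj\mathbf 1_{F_2}+\frac1{\pi_1}\mathbf 1_{F_3}\right)d\pi.$$

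The right side does not depend on $x$ or $C$. Sum the integrand over $j$ at a fixed $y$ with $f(y)>0$. The first term contributes at most $2f$, and the third at most $f$. The second contributes

$$f\sum_{f\pi_1\le j<f/v}\frac1j\le f\left(1+\log\frac1{v\pi_1}\right)=f\left(1+\log\frac1\kappa+\frac{|y|^2}c\right).$$

This proves (6). ∎

### Proof of Proposition 4 in Setting A

Let $V=(\sup\pi/\pi)^{1/2}$. The tail condition gives $V(x)\ge e^{|x|}/M$ and $\pi(V)<\infty$. Proposition 15 of Saksman and Vihola (2010) provides $\delta>0$ and a compact set, both independent of $C\succeq cI$, such that $P_CV\le(1-\delta/\sqrt{\det C})V$ outside that set. On the compact set,

$$P_CV(x)-V(x)\le J_C(0)\pi(V)/\pi(x)\le M/\sqrt{\det C}.$$

Hence, for some constant $b$,

$$P_CV-V\le(b-\delta V)/\sqrt{\det C}\quad\text{everywhere, for all }C\succeq cI.\tag{16}$$

Following those authors, we first obtain a crude growth bound. By (16), $\mathbf EV(\theta_t)=O(t)$. Borel-Cantelli then gives $V(\theta_t)=O(t^3)$ and $|\theta_t|=O(\log t)$ almost surely.

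Put $U_t=V(\theta_t)^{1/8}$, $\bar U_t=\mathbf E(U_{t+1}\mid\mathcal F_t)$ and $\rho_t=\sqrt{\det\Sigma(t)}$. Concavity and (16) give $\rho_t(\bar U_t-U_t)\le b_1-\delta_1U_t$ for constants $b_1,\delta_1>0$. Therefore

$$\delta_1\sum_{t<n}U_t\le b_1n+\sum_{t<n}\rho_t(U_t-U_{t+1})+\sum_{t<n}\rho_t(U_{t+1}-\bar U_t).\tag{17}$$

Consider adaptive shape. The running sample covariance changes by $O(t^{-1}\log^2t)$ at iteration $t$. Raising its eigenvalues to $\epsilon$ is a projection onto a convex set, and so is Lipschitz. Both the maximum and the total variation of $(\rho_t)_{t\le n}$ are thus of order a power of $\log n$.

Since $U_t=O(t^{3/8})$, summation by parts shows that the first sum on the right of (17) is $o(n)$. The second is $o(n)$ by the martingale strong law, because $\mathbf E(U_{t+1}^2\mid\mathcal F_t)=O(t^{3/4})$. Thus

$$\limsup_n\frac1n\sum_{t<n}U_t\le b_1/\delta_1.$$

As $\sup_{x\notin D_r}(1+|x|^2)/V(x)^{1/8}\to0$, this proves (7) and the boundedness of $\Sigma_k$.

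For any rule, on the event $\sup_k\|\Sigma_k\|\le B$, inequality (17) holds with $\rho_t$ replaced by 1 and with constants depending on $B$. This gives tightness, and also (7) for fixed shape.

Finally, (16) shows that $\mathbf E[V(\theta_n);\ \|\Sigma(t)\|\le B\text{ for all }t<n]$ is bounded in $n$. Apply Markov's inequality and let $r\to\infty$, then $B\to\infty$, to obtain (8). ∎

### Proof of Proposition 4 in Setting B

Let $\sigma_0<\sigma_1<\cdots$ be the times at which the chain is in $K$. The kernel can change only at these times. For $f\ge0$ with $\pi(f(1+|x|^2))<\infty$, put

$$Y_0=\sum_{t<\sigma_0}f(\theta_t),\qquad Y_i=\sum_{\sigma_{i-1}<t<\sigma_i}f(\theta_t).$$

Write $\mathbf E_i$ for expectation given $\mathcal F_{\sigma_{i-1}}$. By (5), $\mathbf E_iY_i\le m:=M_0\pi(f)$.

*A strong law for excursions.* For an integer $B$, let $Z_i=Y_i\mathbf 1\{\|\Sigma(\sigma_{i-1})\|\le\epsilon+R^2+B\}$. By (6), the conditional probability that $Z_i>j$ is at most $p_j$, for a deterministic summable sequence with $p_0=1$. Let $Z_i'=\min\{Z_i,i\}$. Then $Z_i'=Z_i$ eventually, and

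$$\mathbf E_i(Z_i-Z_i')\le\sum_{j\ge i}p_j\to0,\qquad\sum_i\frac{\mathbf E_iZ_i'^2}{i^2}\le\sum_i\frac1{i^2}\sum_{j<i}(2j+1)p_j<\infty.$$

The martingale strong law gives, almost surely for every $B$,

$$\mathcal R_n:=\sum_{i=1}^n(Z_i-\mathbf E_iZ_i)=o(n).\tag{18}$$

Suppose that $f$ vanishes on $K$. Since $\sigma_n\ge n$, it follows that

$$\limsup_n\frac1n\sum_{t<n}f(\theta_t)\le M_0\pi(f)\quad\text{on the event }\sup_k\|\Sigma_k\|<\infty.\tag{19}$$

Taking $f=\mathbf 1_{D_r^c}$ with $r\ge R$ proves tightness, and (7) for fixed shape.

*Boundedness of the adaptive shape.* Take $f=|x|^2$, which is allowed by the fourth moment assumption. Write $N_k=\sigma_{i_k}$ for $k\ge1$, and put $i_0=0$ and $\bar L_k=L_1+\dots+L_k$. Within batch $k$, only the first $L_k$ states can lie in $K$. So $i_k-i_{k-1}\le L_k$, while $N_k\ge\bar L_k$. With $W_k=(Y_0+\dots+Y_{i_k})/\bar L_k$, we have

$$\|\Sigma_{k+1}\|\le\epsilon+R^2+W_k.$$

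Since $\mathbf E(W_k-Y_0/\bar L_k)\le m$, Fatou's lemma gives $\liminf W_k<\infty$ almost surely.

Fix a sample path and an integer $B>1+\max\{m,\liminf W_k\}$. By (18), we can choose $k_0$ such that $W_{k_0}\le B-1$ and $\max_{n\le\bar L_k}|\mathcal R_n|\le\bar L_k/2$ for all $k\ge k_0$. If $W_{k_0},\dots,W_{k-1}\le B$, then $Z_i=Y_i$ for $i_{k_0}<i\le i_k$, and so

$$\bar L_kW_k\le(B-1)\bar L_{k_0}+m(\bar L_k-\bar L_{k_0})+\bar L_k\le B\bar L_k.$$

By induction, $W_k\le B$ for all $k\ge k_0$. The shapes are therefore bounded, and (19) gives (7) with $\beta_r=M_0\pi(w\mathbf 1_{D_r^c})$.

*Marginal distributions.* Use the sequence $p_j$ belonging to $f=1$. Decomposing at the last visit to $K$ gives, for $r\ge R$,

$$\mathbf P(\theta_n\notin D_r)\le\mathbf P(\sigma_0>n)+\mathbf P\big(\sup_k\|\Sigma_k\|>B\big)+\sum_{j\ge1}\min\{p_{j-1},M_0\pi(D_r^c)\}.$$

Letting $n$, $r$ and $B$ tend to infinity in that order proves (8). ∎

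### Proof of Theorem 2

For adaptive shape, let $\Sigma[\mu]$ be the covariance of $x$ under $\mu$, with eigenvalues below $\epsilon$ raised to $\epsilon$. For fixed shape, put $\Sigma[\mu]=\Sigma_*$. In both cases $\Sigma_{k+1}=\Sigma[\mu_{N_k}]$. Take $f_0=0$ in Steps 1 and 2.

**Step 1: the shapes change slowly.** By (7), there is a constant $B_0$, independent of $(L_k)$, such that $\limsup\|\Sigma_k\|\le B_0$ almost surely. Let $E_r=\{(x,u,v)\in E:|x|\le r,\ 1/r\le u\le r\}$. Let $\mathcal M$ consist of the probability measures concentrated on $\{\|\Sigma\|\le B_0\}$ that satisfy $\int w\mathbf 1_{E_r^c}\,d\mu\le\beta_r$ for all integers $r\ge r_0$.

The set $\mathcal M$ is tight and closed, hence compact. The map $\mu\mapsto\Sigma[\mu]$ is continuous on it by uniform integrability. By Proposition 4, almost surely $(\mu_n)$ is relatively compact with all limit points in $\mathcal M$. By (7), $\Sigma[\mu_n]\to\Sigma[\mu]$ along any subsequence on which $\mu_n\to\mu$.

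Consider the indices $k$ with $N_k-N_{k-1}\le B$, for a fixed $B$. Along them, $\mu_{N_k}-\mu_{N_{k-1}}\to0$ in total variation. Passing to convergent subsequences shows that $\Sigma_{k+1}-\Sigma_k\to0$ along these indices. At most $n/B$ other batches end by time $n$, and their increments are bounded. Letting $B\to\infty$ gives

$$\frac1n\sum_{k:N_k\le n}\|\Sigma_{k+1}-\Sigma_k\|\to0.\tag{20}$$

**Step 2: the scales satisfy (3).**

*Case (a).* Only $o(n)$ batches end by time $n$, so (3) is immediate.

*Case (b).* Let $\mathcal M_L$ consist of those $\mu\in\mathcal M$ for which the left side of (4) is at most $2\|g\|_\infty\|\phi\|_\infty/L$ for all $g$ and $\phi$. These compact sets decrease with $L$. By Proposition 2, their intersection contains only products $\tilde\pi\otimes\nu$. Hence

$$\delta_L:=\sup_{\mu\in\mathcal M_L}\|\Sigma[\mu]-\Sigma_*\|\downarrow0.$$

Let $\mathcal M_L'$ consist of the members of $\mathcal M_L$ concentrated on $\{\|\Sigma-\Sigma_*\|\le\delta_L\}$. These sets are also compact and decreasing, and $h^\mu=h_*$ on their intersection. Proposition 1 gives

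$$\sup_{\mu\in\mathcal M_L'}\|h^\mu-h_*\|_{C^2(\Gamma)}\to0.$$

A function close enough to $h_*$ in $C^2(\Gamma)$ is strictly concave on a fixed interval around $\gamma_*$ and attains its maximum only there. We can therefore choose $L_0$ so that $h^\mu$ has a unique maximizer on $\Gamma$ for every $\mu\in\mathcal M_{L_0}'$.

Suppose that $L_k\ge L_0$ eventually. By (4), all limit points of $(\mu_n)$ lie in $\mathcal M_{L_0}$. So $\limsup\|\Sigma_k-\Sigma_*\|\le\delta_{L_0}$, and the limit points in fact lie in $\mathcal M_{L_0}'$.

Any sequence of indices with $N_k-N_{k-1}\le B$ has a subsequence along which $\mu_{N_{k-1}}$ and $\mu_{N_k}$ converge to the same $\mu$. By Proposition 1, $\gamma_k$ and $\gamma_{k+1}$ both converge along it to the unique maximizer of $h^\mu$. Thus $\gamma_{k+1}-\gamma_k\to0$ along the batches of length at most $B$. The counting argument of Step 1 gives (3).

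*Case (c).* Let $\bar q=\sup_{\gamma\in\Gamma}q_\gamma$. Term $t$ of either sum in (1) appears at time $t+1$ and then decreases, since $Q_n$ increases. Consequently,

$$\sum_{1\le j<n}\sup_\Gamma\big(|h_{j+1}-h_j|+|z_{j+1}-z_j|\big)\le2X_n,\qquad X_n=\sum_{t<n}\frac{(1+S_t)\bar q(S_t)}{Q_{t+1}(S_t)}.$$

The function $Q_{t+1}$ is $\mathcal F_t$-measurable, and

$$\sum_{t<n}\frac{q_{\gamma(t)}(s)}{Q_{t+1}(s)}\le1+\log\frac{Q_n(s)}{Q_1(s)}\le\log n+M(1+s).$$

Integrating against $(1+s)\bar q(s)$ gives $\mathbf EX_n=O(\log n)$. Markov's inequality along powers of two, Borel-Cantelli and monotonicity give $X_n=O(\log^3n)$ almost surely. By Proposition 1, $z_n\to1$ uniformly and $h_n$ is bounded on $\Gamma$, so the same variation bound holds for $\hat h_n$.

Suppose that consecutive changes of scale occur at times $N'<N''\le n$. The scale chosen at $N'$ maximizes the estimate at that time, and it is more than $n^{-1/2}$ from optimal at time $N''$. The estimate must therefore have changed by at least $n^{-1/2}/2$ in supremum norm. So there are $O(\sqrt n\log^3n)$ changes by time $n$, which proves (3).

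**Step 3: proof of (i) and (ii).** By (3), (20) and Proposition 2, every limit point of $(\mu_n)$ is a product $\tilde\pi\otimes\nu$. Step 1 then gives $\Sigma_k\to\Sigma_*$, and Theorem 1 gives uniform convergence of the estimators. In each case $\gamma_{k+1}$ maximizes the estimate up to a vanishing error, so every limit point of $(\gamma_k)$ maximizes $h_*$ on $\Gamma$. This proves (i).

Conditions (3) and (20) do not involve $f_0$, so the limit points are products for any choice of $f_0$. Integrating the third coordinate of $E$ proves (ii).

**Step 4: proof of (iii).** Now $C(t)=\gamma(t)^2\Sigma(t)$ converges almost surely to a deterministic matrix $C_*$. Put $P_*=P_{C_*}$. This kernel is irreducible and aperiodic, so $\|P_*^m(y,\cdot)-\pi\|_{\rm TV}\downarrow0$ for $\pi$-almost every $y$ (Tierney (1994), Theorem 1).

Fix $r$ with $\pi(D_r)>0$. Uniformly over $x\in D_r$, the acceptance probability is at least some $p>0$, and the first accepted point has density at most $M$ with respect to $\pi$. Hence

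$$\sup_{x\in D_r}\|P_*^{2m}(x,\cdot)-\pi\|_{\rm TV}\le(1-p)^m+M\int\|P_*^m(y,\cdot)-\pi\|_{\rm TV}\,\pi(dy)\to0.\tag{21}$$

Also $\sup_x\|P_C(x,\cdot)-P_*(x,\cdot)\|_{\rm TV}\le\|J_C-J_{C_*}\|_{L^1}$. Replacing $2m$ successive kernels by $P_*$, one at a time, gives

$$\|\mathcal L(\theta_{n+2m})-\pi\|_{\rm TV}\le\sum_{t=n}^{n+2m-1}\mathbf E\|J_{C(t)}-J_{C_*}\|_{L^1}+\mathbf P(\theta_n\notin D_r)+\sup_{x\in D_r}\|P_*^{2m}(x,\cdot)-\pi\|_{\rm TV}.$$

The sum tends to zero as $n\to\infty$, by bounded convergence. Now let $m\to\infty$ using (21), and then $r\to\infty$ using (8). ∎
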